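# Generic Identification of Linked Hidden Markov Models from Fewer Rules and Shorter Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linked hidden Markov models combine tagging rules, which vote on tags, with linking rules, which vote on whether adjacent tags agree. They are known to be generically identifiable, up to a tag permutation, from one tagging rule and sequences of three elements. We show that the tagging rule can be removed. For $K$ tags and an unconstrained initial distribution, a single linking rule of unknown accuracy generically identifies the model, up to a tag permutation, from sequences of $2\lfloor\log_2K\rfloor+3$ elements. For two or more linking rules that are no worse than chance, we find the exact shortest length for every $K$. It can exceed what parameter counting predicts. For one linking rule, we find the exact length outside a set of $K$ of density zero, where a gap of one element remains. When a tagging rule is present, we prove that two elements suffice exactly when there is a second rule of either type, and that there is no permutation ambiguity for $K\ge3$.

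## 1 Introduction

Heuristic rules are a cheap substitute for hand-labeled data, but their accuracies must be estimated from their votes alone. This is possible only when the distribution of the votes determines the parameters of the model that combines them. For sequence tagging, Safranchik, Luo, and Bach (2020) proposed *linked hidden Markov models* (linked HMMs). Their main theorem states that one tagging rule, observed on three consecutive elements, makes the model generically identifiable up to a permutation of the tags.

In their proof, the tagging rule identifies the hidden chain, and the chain then calibrates the linking rules. This leaves open what linking rules reveal by themselves. A linking rule never names a tag. It reports only whether the tag has changed, and it errs at an unknown rate. General theorems on HMMs do not answer the question, because they allow a measure-zero set of exceptions, and linked HMMs have measure zero in the relevant larger families.

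In this paper, we study the shortest sequence length that gives generic identifiability, for any numbers of rules of the two types. As in the original model, the initial distribution is a free parameter. Our contributions are:

- **Identifiability without tagging rules.** One linking rule generically determines its own accuracy and, up to a tag permutation, the initial distribution and the whole transition matrix. Sequences of $2\lfloor\log_2K\rfloor+3$ elements suffice.
- **Exact lengths.** With two or more linking rules that are no worse than chance, and no tagging rule, we determine the shortest length for every $K$. With one linking rule, we determine it exactly outside a set of $K$ of density zero, and to within one element on that set.
- **A complete answer with tagging rules.** A tagging rule together with any second rule needs only two elements, while a tagging rule alone needs three. For $K\ge3$, the parameters are determined with no permutation.

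## 2 Linked Hidden Markov Models

In this section, we recall the model and define the quantity we study.

### Setup

There are $K\ge2$ tags, with $K$ known, along with $n$ tagging rules and $n'$ linking rules. The true tags $y_1,\dots,y_T$ form a Markov chain whose initial distribution is the row vector $\pi$ and whose transition matrix is $A$. Only the votes are observed.

### Joint Distribution

All votes are independent given the tags. At element $t$, tagging rule $j$ abstains with probability $1-\beta_j$. Otherwise it draws its vote from row $y_t$ of the matrix

$$B_j(k,k)=\alpha_{j,k},\qquad B_j(k,l)=\frac{1-\alpha_{j,k}}{K-1}\quad(l\ne k).$$

At element $t\ge2$, linking rule $j$ abstains with probability $1-\beta'_j$. Otherwise it votes SAME or DIFF on the pair $(y_{t-1},y_t)$ and is correct with probability $\alpha'_j$. We code SAME as $+1$ and DIFF as $-1$, and write $\rho_j=2\alpha'_j-1$.

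A property is *generic* if it holds outside the zero set of a nonzero polynomial on the parameter space. The model is *generically identifiable at length $T$* if, for generic parameters, all parameters giving the same distribution of votes agree with them up to a tag permutation. The competing parameters need not be generic. Since we can marginalize out later votes, identifiability at one length implies it at all greater lengths. We write $T^*$ for the least such length.

## 3 Identifiability

### Models with a Tagging Rule

**Theorem 1.** Let $n\ge1$. Then $T^*=2$ if $n+n'\ge2$, and $T^*=3$ if $(n,n')=(1,0)$. If $K\ge3$ and $T\ge T^*$, generic parameters are determined exactly, with no tag permutation.

Appendix A contains the proof. The bound $T^*\le3$ is the theorem of Safranchik, Luo, and Bach (2020), and the case $n\ge2$ follows directly from Kruskal's theorem. The main case is one rule of each type. There, the votes determine the tagging rule up to a single reflection when $K\ge3$, and we show that the reflected solution is not a linked HMM.

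### Models with Only Linking Rules

Our main result removes the tagging rule.

**Theorem 2.** Let $n=0$ and $n'\ge1$, and restrict the accuracies to $\alpha'_j\ge1/2$. Write $K=2^d+r$ with $0\le r<2^d$. Then $T^*$ is as follows.

| | $n'\ge2$ | $n'=1$ |
|---|---|---|
| $r=0$ | $2d+1$ | $2d+2$ |
| $r\ge1$ and $2r(r+1)<K$ | $2d+2$ | $2d+2$ or $2d+3$ |
| $2r(r+1)>K$ | $2d+3$ | $2d+3$ |

Generic identifiability at length $2d+3$, and at length $2d+2$ when $r=0$, also holds without the restriction on the accuracies.

Appendix B contains the proof. The rows cover every $K$, since $2r(r+1)=K$ would give $2^d=r(2r+1)$, which is impossible. The middle row consists of $K=5,9,17,18,33,\dots$ and contains $O(\sqrt N)$ integers up to $N$. We do not resolve its entry for $n'=1$. The permutation in Theorem 2 is unavoidable, because renaming the tags does not affect linking votes.

The proof represents the pattern of tag changes by a diagonal matrix and a matrix with zero diagonal. Long sequences determine this pair up to a change of basis, and the zero diagonal then reveals the accuracy of the rule. At length $2d+2$, realization theory leaves $2r(r+1)$ entries undetermined, while the zero diagonal imposes $K$ polynomial equations on them. Most of the work is to show that the solution is unique whenever the equations outnumber the unknowns.

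**Example 1.** Let $K=2$ and $T=3$, and suppose the distribution of the true change pattern is known. Put $x_k=1-A_{kk}$ and $\mu_i=\sum_k\pi_kx_k^i$. A change at the first step has probability $\mu_1$. A stay followed by a change has probability $\mu_1-\mu_2$, and two changes have probability $x_1x_2$. The identity $\mu_2-(x_1+x_2)\mu_1+x_1x_2=0$ then gives $\{x_1,x_2\}$ if $\mu_1\neq0$. If also $x_1\ne x_2$, then $\mu_1$ gives $\pi$.

**Example 2.** Let $K=10$ and $T=8$. The change pattern has $127$ free probabilities, and the chain has only $99$ parameters. Yet $r=2$ and $2r(r+1)=12>K$, so no number of linking rules identifies the model at this length. At $T=9$, one rule is enough.

## 4 Related Work

**Identifiability of HMMs** Allman, Matias, and Rhodes (2009) derived generic identifiability of HMMs from the theorem of Kruskal (1977). Safranchik, Luo, and Bach (2020) adapted that argument to linked HMMs, and Sala et al. (2019) applied related tools to sequential weak supervision. Tune, Nguyen, and Roughan (2013) treat HMMs with several observers. The closest result on sequence length is that of Huang et al. (2014), who show that windows of logarithmic length identify generic stationary HMMs. In these HMM results, the observations that identify the chain are emitted by states. A linking vote is emitted by a transition and has no tag-specific parameters.

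**Realization Theory** Recovering a process up to a change of basis from a Hankel matrix is classical (Ito, Amari, and Kobayashi 1992), as is realization from truncated data (Tether 1970; Petreczky and van Schuppen 2010). Lemma 3 is an argument of this standard kind. Our contribution is the analysis of the zero-diagonal equations on the ambiguity that it leaves. Lemma 7 borrows two further ideas. The affine dependence of a determinant on a rank-one update is familiar from pole placement. Comparing tangent spaces at two preimages of a point is familiar from tensor identifiability (Chiantini and Ottaviani 2012).

**Other Coarse Observations** In continuous time, the jump times of a chain form a Markovian transition counting process. Asanjarani, Hautphenne, and Nazarathy (2021) study moments and fitting for these processes. Rydén (1996) studies identifiability of related aggregated and Markov-modulated processes. Pemmasani (2026) determines what occupation times reveal about a chain. In that problem the states are seen but their order is not.

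## 5 Conclusion

Linking rules generically carry enough information to recover the hidden chain from sequences of logarithmic length. When a tagging rule is available, they reduce the required length to two. One case remains open by one element: a single linking rule of unknown accuracy, with $K$ in the middle row of Theorem 2. Our results concern exact distributions and generic initial distributions. They give no sample complexity bounds, and they do not cover the submodel in which the chain is stationary.

## A Proof of Identifiability with a Tagging Rule

The propensities $\beta_j,\beta'_j$ are observed voting probabilities, and they are generically positive. Abstention is independent of the tags, so in both appendices we condition on no rule abstaining. A tilde marks competing parameters with the same distribution of votes.

The plan is to identify one tagging rule, from which everything else follows. Let $J=\operatorname{diag}(\pi)A$ be the distribution of $(y_1,y_2)$. For a tagging rule with matrix $B$, put $c_k=(1-\alpha_k)/(K-1)$ and $\gamma_k=1-Kc_k$. Then $B=\Gamma+c\mathbf 1^\top$ with $\Gamma=\operatorname{diag}(\gamma)$.

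**Lemma 1.** Consider one tagging rule and one linking rule at $T=2$. Suppose that $J$ has positive entries and is not symmetric, that $B$ is invertible, and that $\rho\ne0$. If $K\ge3$, suppose also that every $\gamma_k\ne0$ and that the numbers

$$v_k=\gamma_k\sum_{l\ne k}\frac{J_{kl}+J_{lk}}{\gamma_lJ_{ll}}$$

are not all equal. Then $B$ is determined exactly if $K\ge3$, and up to a row swap if $K=2$.

*Proof.* Let $\Delta$ be the diagonal part of $J$. The two tagging votes have joint distribution $Q=B^\top JB$. Weighting each outcome by the linking vote gives the observable matrix $R=\rho B^\top(2\Delta-J)B$. Since $R-R^\top=-\rho(Q-Q^\top)$ and $Q\ne Q^\top$, the votes determine $\rho$. They therefore determine

$$H=\tfrac12(Q+R/\rho)=B^\top\Delta B .$$

If $K=2$, then $\xi^\top(Q-H)\xi=(J_{12}+J_{21})(B\xi)_1(B\xi)_2$ as a polynomial in $\xi$. Unique factorization gives the rows of $B$ up to order and scale, and the row sums fix the scale.

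Now let $K\ge3$. We have

$$H_{kl}=x_k\mathbb 1[k=l]+m_k+m_l,\qquad x_k=J_{kk}\gamma_k^2,\qquad m_k=J_{kk}\gamma_kc_k+\tfrac12\sum_iJ_{ii}c_i^2 .$$

The off-diagonal entries determine $m$, and the diagonal entries then determine $x$. In particular, every $\tilde\gamma_k\ne0$. Put $u_k=c_k/\gamma_k$, $X=\operatorname{diag}(x)$, and $w=X^{-1}\mathbf 1$. Since $\tilde m=m$, the number $x_k(\tilde u_k-u_k)$ does not depend on $k$. Thus $\tilde u-u$ is a multiple of $w$.

We have $B=\Gamma(I+u\mathbf 1^\top)$, so invertibility gives $1+\mathbf 1^\top u\ne0$. As $\mathbf 1^\top(I+u\mathbf 1^\top)=(1+\mathbf 1^\top u)\mathbf 1^\top$, there is a scalar $\eta$ with

$$I+\tilde u\mathbf 1^\top=G(I+u\mathbf 1^\top),\qquad G=I+\eta w\mathbf 1^\top .$$

Comparing the two expressions for $H$ gives $G^\top XG=X$. This says that $2\eta+\eta^2\mathbf 1^\top w=0$, which implies $G^2=I$.

Let $O=\Gamma(J-\Delta)\Gamma$. Comparing the two expressions for $Q-H$ gives $\tilde O=G^\top OG$. Both $O$ and $\tilde O$ have zero diagonal, so

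$$0=\tilde O_{kk}=\eta v_k+\eta^2w^\top Ow\qquad\text{for all }k.$$

The $v_k$ are not all equal, so $\eta=0$ and $\tilde u=u$. Finally, $\gamma_k=1/(1+Ku_k)$, so $\tilde B=B$. □

*Proof of Theorem 1.* We first identify $B_1$ up to a row permutation. For $n'\ge1$ and $T=2$, Lemma 1 does this. Its hypotheses are generic, since for $K\ge3$ the difference $v_1-v_2$ varies with $J_{13}$ and is unchanged by rescaling $J$.

Otherwise we use the following case of Kruskal's theorem. Suppose three variables are independent given a $K$-valued latent variable of full support, and their three conditional distribution matrices are invertible. Then their joint distribution determines these matrices up to a common row permutation.

For $n\ge2$ and $T=2$, we condition on $y_1$ and use the matrices $B_1,B_2,AB_1$. For $n=1$ and $T=3$, we condition on $y_2$ and use $\operatorname{diag}(\pi A)^{-1}J^\top B_1,\ B_1,\ AB_1$. All of these are generically invertible.

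If $K\ge3$ and $\gamma_k\ne0$, row $k$ of $B_1$ has $K-1$ equal entries and one different entry, in position $k$. It cannot be any other row of a matrix of the required form, so the permutation is trivial. If $K=2$, swapping the tags preserves the model, so we may assume $\tilde B_1=B_1$.

Now $B_1^\top JB_1$ determines $J$, and hence $\pi$ and $A$. The votes of tagging rules $1$ and $j$ on the first element have distribution $B_1^\top\operatorname{diag}(\pi)B_j$, which determines $B_j$. The first vote of linking rule $j$ has mean $\rho_j(2\operatorname{tr}J-1)$, which generically determines $\rho_j$.

For the lower bounds, $A$ has no effect when $T=1$. When $(n,n')=(1,0)$ and $T=2$, only $Q=B^\top JB$ is observed. At generic parameters, perturb the accuracies slightly to obtain $\tilde B$. Then $\tilde J=\tilde B^{-\top}Q\tilde B^{-1}$ has positive entries that sum to one, and it gives the same $Q$. □

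## B Proof of Identifiability with Only Linking Rules

We first place the model in a larger linear family and describe what sequences of each length determine there (Lemmas 2 and 3). This gives the upper bounds for a single rule (Lemma 4). We then show that the zero-diagonal equations remove the remaining ambiguity at the shorter lengths (Lemmas 5–7).

### Linear Systems

A *system* $M=(\pi,M_0,M_1)$ consists of a complex row vector and two complex $K\times K$ matrices whose sum $A=M_0+M_1$ satisfies $A\mathbf 1=\mathbf 1$. Systems form an affine space of dimension $2K^2$. For a binary word $w$, let $M_w$ be the corresponding product, and put

$$\psi_L(M)=(\pi M_w\mathbf 1)_{|w|\le L}.$$

The systems $(\pi G,G^{-1}M_0G,G^{-1}M_1G)$ with $G\mathbf 1=\mathbf 1$ are *similar* to $M$. For a pair of matrices $E=(E_0,E_1)$, we write $M+E=(\pi,M_0+E_0,M_1+E_1)$.

Let $\Theta$ be the affine space of systems in which $M_0$ is diagonal and $M_1$ has zero diagonal. It has dimension $K^2$. Each chain $(\pi,A)$ is a point of $\Theta$, and $\psi_{T-1}$ lists the probabilities of its change patterns, with $0$ for a stay and $1$ for a change.

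We prove generic statements on $\Theta$. They are unchanged by rescaling $\pi$, and chains are Zariski dense in the hyperplane $\pi\mathbf 1=1$. Hence they also hold for generic chains.

For a polynomial $g$, define

$$\Phi_g(M)=\operatorname{tr}\big(g(M_0)M_1\big),\qquad \Phi=(\Phi_1,\Phi_x,\dots,\Phi_{x^{K-1}}).$$

The map $\Phi$ is invariant under similarity and vanishes on $\Theta$. Call $M$ *admissible* if $M_0$ has distinct eigenvalues, $\mathbf 1$ is a cyclic vector of $M_0$, and $\Phi(M)=0$. Diagonalizing $M_0$ shows that these are exactly the systems similar to a point of $\Theta$ with distinct diagonal entries.

If two such points of $\Theta$ are similar, then $G$ permutes the coordinate axes and fixes $\mathbf 1$, so it is a permutation matrix. In explicit constructions, we let another nonzero vector $\omega$ play the role of $\mathbf 1$. This amounts to a change of basis.

At an admissible system, $M_1=[\Lambda,M_0]$ for some $\Lambda$, where brackets denote the commutator. Let $\dot g$ be the derivative of $g(M_0)$ in direction $E_0$. Differentiating $[M_0,g(M_0)]=0$ gives $[M_0,\dot g]=[g(M_0),E_0]$. Also $\operatorname{tr}(\dot gM_1)=\operatorname{tr}(\Lambda[M_0,\dot g])$, so

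$$D\Phi_g(E_0,E_1)=\operatorname{tr}\big(g(M_0)(E_1-[\Lambda,E_0])\big).\tag{1}$$

The derivative $D\Phi$ is onto, because a matrix $E_1$ with zero row sums can have any diagonal. Admissible systems therefore form a manifold of dimension $2K^2-K$, with tangent space $\ker D\Phi$.

Finally, let

$$F_j=\operatorname{span}\{M_w\mathbf 1:|w|\le j\},\qquad P_j=\operatorname{span}\{\pi M_w:|w|\le j\}.$$

Words in $M_0$ and $A$ give the same spans. Call such a word *reduced* if it is empty or its rightmost letter is $M_0$. Since $A\mathbf 1=\mathbf 1$, the $2^j$ reduced words of length at most $j$ suffice to span $F_j$.

**Lemma 2.** Generically on $\Theta$, $\dim F_j=\min(2^j,K)$ and $\dim P_j=\min(2^{j+1}-1,K)$ for all $j$.

*Proof.* These numbers are upper bounds, so it suffices to find an admissible system attaining them. Fix $\omega=e_1$ and $\pi=e_K^\top$. Consider the affine family in which $M_0$ is lower triangular, $M_1$ is strictly lower triangular, and $Ae_1=e_1$. On this family $\Phi=0$. A bidiagonal $M_0$ with distinct diagonal entries and nonzero subdiagonal shows that a generic member is admissible. It remains to attain each set of ranks somewhere in the family. Below, vectors with index above $K$ are zero.

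For $F_j$, take $M_0e_1=e_1+e_2$ and $M_1e_1=-e_2$. For $i\ge2$, take $M_0e_i=e_{2i-1}$ and $M_1e_i=e_{2i}$. Then $F_j$ contains every $e_i$ with $i\le2^j$.

For $P_j$, put $f_i=e_{K+1-i}^\top$, and start from $f_iM_0=f_{2i}$ and $f_iM_1=f_{2i+1}$. The first columns of the two matrices contain exactly one nonzero entry between them. Put its negative in the same place in the other matrix, and set $(M_0)_{11}=1$. The result is in the family, and $P_j$ contains every $f_i$ with $i<2^{j+1}$. □

For integers $a,b\ge0$, put $L=a+b+2$ and

$$\mathcal E=\{E\in\mathbb C^{K\times K}:EF_b=0,\ P_aE=0\}.$$

**Lemma 3.** If $E\in\mathcal E^2$, then $M$ and $M+E$ have the same vectors $\pi M_u$ for $|u|\le a+1$, the same vectors $M_v\mathbf 1$ for $|v|\le b+1$, and the same $\psi_L$. If $\dim P_{a+1}=\dim F_{b+1}=K$, then moreover:

1. Every system $\tilde M$ with $\psi_L(\tilde M)=\psi_L(M)$ is similar to some $M+E$ with $E\in\mathcal E^2$.
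2. The kernel of $D\psi_L$ at $M$ is the direct sum of $\mathcal E^2$ and the tangent space of the similarity class. The latter has dimension $K^2-K$.

*Proof.* The vectors agree by induction on length. Every word of length at most $L$ splits as such a $uv$, so $\psi_L$ agrees.

For part 1, choose $K$ words $u$ and $K$ words $v$ of these lengths so that the rows $\pi M_u$ and the columns $M_v\mathbf 1$ form invertible matrices $P$ and $F$. Include the empty word among the $v$. Then $\tilde P\tilde F=PF$. After the similarity $G=\tilde FF^{-1}$, we have $\tilde P=P$ and $\tilde F=F$. Pairing with $P$ shows that $\tilde M_v\mathbf 1=M_v\mathbf 1$ for all $|v|\le b+1$. Pairing with $F$ shows that $\tilde\pi\tilde M_u=\pi M_u$ for all $|u|\le a+1$. Hence $\tilde\pi=\pi$ and $\tilde M_i-M_i\in\mathcal E$.

The same argument over $\mathbb C[\varepsilon]/(\varepsilon^2)$ shows that the kernel is the sum in part 2. Suppose that $N\mathbf 1=0$ and $[M_i,N]\in\mathcal E$ for $i=0,1$. Induction gives $NF_{b+1}=0$, so $N=0$. This proves both that the sum is direct and that the dimension is $K^2-K$. □

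**Lemma 4.** A single linking rule with unrestricted accuracy is generically identifiable, together with the chain, at $T=2d+3$. If $r=0$, the same holds at $T=2d+2$.

*Proof.* The votes are described by the system $(\pi,S_0,S_1)$, where

$$S_0=\alpha'M_0+(1-\alpha')M_1,\qquad S_1=(1-\alpha')M_0+\alpha'M_1 .$$

For $\alpha'\ne1/2$, it has the same spaces $F_j$ and $P_j$ as $M$. Take $(a,b)=(d,d)$ for the first claim and $(a,b)=(d-1,d)$ for the second. By Lemma 2, the rank hypothesis of Lemma 3 holds and $\mathcal E=0$. The vote system of any competitor is therefore similar to this one.

Since $\operatorname{tr}M_1=0$, we have $\alpha'=\operatorname{tr}S_0/\operatorname{tr}(S_0+S_1)$, which is invariant under similarity. Thus $\tilde\alpha'=\alpha'$. Solving for $M_0$ and $M_1$ shows that $\tilde M$ is similar to $M$, and hence is a permutation of it. □

### The Shorter Lengths

For the next three lemmas, we are in one of two cases:

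- **Case I:** $r=0$ and $d\ge2$, with $a=b=d-1$ and $L=2d$.
- **Case II:** $r\ge1$ and $2r(r+1)<K$, with $a=d-1$, $b=d$, and $L=2d+1$. Here also $d\ge2$.

We will verify the nondegeneracy we need on a system in which $M_0$ is a cyclic shift. We first arrange its coordinates. An *arc* is a run of consecutive positions in $\mathbb Z_K$. A *layout* consists of two families:

- disjoint *right arcs*: one long arc of length $b+1$, and $2^{b-1-c}$ short arcs of each length $1\le c\le b-1$;
- disjoint *left arcs*: one long arc of length $a+1$, and $2^{a-c}$ short arcs of each length $1\le c\le a$.

Their total lengths are $2^b$ and $2^{a+1}-1$. Let $Y$ be the set of positions in no right arc, and $Z$ the set of positions in no left arc. A position is a *free column* if it lies in $Y$ or is last in a right arc. It is a *free row* if it lies in $Z$ or is first in a left arc. Put $s=2r+2$.

**Lemma 5.** There are a layout, an arc $[p,q]$, and a shift $\delta$ with the following properties.

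1. The first position of each right arc is a free row. The last position of each short left arc is a free column.
2. The positions $p-1$ and $q$ are free columns, and $p+\delta$ and $q+\delta+1$ are free rows. The arc $[p,q]$ contains $Z$ and is disjoint from $Y-\delta$.
3. The $2|Y||Z|$ residues $y-z$ and $y-z-\delta$, for $y\in Y$ and $z\in Z$, are distinct.
4. If $r\ge2$, then $-s$ is not one of these residues, and $Z-s$ is disjoint from $Z$. Also, $i-1$ and $i$ are free columns for $i\in Z$, and $i$ and $i+1$ are free rows for $i\in Y+s$.

*Proof.* In Case I, tile $[0,K/2-1]$ with the right arcs, and use them as left arcs too. Tile $[K/2,K-2]$ with the remaining left arcs. Then $Y=[K/2,K-1]$ and $Z=\{K-1\}$. Properties 1–3 hold with $[p,q]=Y$ and $\delta=K/2$.

In Case II, we tile $\mathbb Z_K$ with *blocks*: one long block of length $d+1$, then $2^{d-1-c}$ blocks of each length $2\le c\le d-1$, and $2^{d-2}+r$ singletons. If $r=1$, put singletons at $0$ and $1$. Follow them with a block of length two if $d\ge3$, and with the long block if $d=2$. If $r\ge2$, put singletons at $0,1,\dots,r$ and at $s,2s,\dots,rs$. We show below that this tiling can be completed.

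Set

$$Y=\{0,s,\dots,(r-1)s\},\qquad Z=[p,q]=[0,r],\qquad\delta=r+1 .$$

The right arcs are the blocks other than the singletons in $Y$. For the left arcs, split the last position off the long block as a new singleton, and discard the singletons in $Z$. The free columns are then the last positions of blocks. The free rows are the first positions of blocks, together with the last position of the long block. This gives every assertion about free rows and columns.

The residues in property 3 are the $rs$ consecutive integers from $1-s$ to $(r-1)s$. Since $rs<K$, these integers and $-s$ are distinct modulo $K$. The residue $0$ already occurs as $y-z$, so $Y-\delta$ is disjoint from $Z$. For $r\ge2$, the sets $Z-s$ and $Z$ are disjoint subsets of $[-s,(r-1)s]$, so they are disjoint modulo $K$.

It remains to complete the tiling for $r\ge2$, where $d\ge4$. We must exactly fill one gap of length $r+1$ and $r-1$ gaps of length $2r+1$. All unused blocks then fill the positions after $rs$. The available blocks have total length $K-2r-1\ge2r^2$, and the gaps have total length $2r^2$.

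Suppose first that $r(d+1)<2^{d-1}$. Take the blocks in order of decreasing length, and put each into any gap with room for it, setting it aside if there is none. Suppose some gap is unfilled at the end. Then some block was set aside, and the shortest such block has length $c\ge2$. At that moment, at most $r(c-1)$ positions in the gaps were empty. All shorter blocks were placed afterward.

If $c=2$, these shorter blocks have total length $2^{d-2}-r-1\ge r$. If $c\ge3$, their total length is at least $2^{d-1}-r-1\ge rd\ge r(c-1)$. In both cases they fill the gaps, a contradiction.

Since $2r^2+r<2^d$, we have $r<2^{(d-1)/2}$, so the assumed inequality holds for all $d\ge7$. For $d\le6$, it fails in three cases, which we fill directly:

| $(d,r)$ | Contents of the gaps |
|---|---|
| $(4,2)$ | $3;\ \ 5$ |
| $(5,3)$ | $4;\ \ 3+2+2;\ \ 3+2+2$ |
| $(6,5)$ | $2+2+2;\ \ 7+4;\ \ 5+4+2;\ \ 3+3+3+2;\ \ 3+2+2+2+1+1$ |

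□

Let $U$ be the space of row vectors that annihilate $F_{b-1}+M_0F_{b-1}$. Let $V$ be the space of column vectors annihilated by $P_{a-1}+P_{a-1}M_0$.

**Lemma 6.** A generic point of $\Theta$ satisfies the following conditions.

- **(C1)** $D\Phi$ is injective on $\mathcal E^2$.
- **(C2)** If $r\ge2$, there is a polynomial $g$ of degree less than $K$ such that $D\Phi_g$ vanishes on $\mathcal E^2$, and the only $E\in\mathcal E$ with $U[g(M_0),E]V=0$ is $E=0$.

*Proof.* Consider the admissible points with $\dim F_b=2^b$ and $\dim P_a=2^{a+1}-1$. There, $\mathcal E$, $U$, and $V$ are defined by fixed lists of independent vectors, so they form algebraic vector bundles. Thus (C1) is a Zariski open condition. Where it holds, the polynomials $g$ with $D\Phi_g|_{\mathcal E^2}=0$ also form a vector bundle, so (C2) is open there as well. It suffices to construct one admissible system with these ranks that satisfies both conditions.

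Take the layout of Lemma 5, and let $M_0=C$, where $Ce_i=e_{i+1}$. Let $\omega$ be the basis vector at the first position of the long right arc. Let $\pi$ be the coordinate row vector at the last position of the long left arc.

We define $A$ on the non-free columns as follows. Set $A\omega=\omega$. The vectors $C^i\omega$ for $0\le i\le b$ run through the long right arc. For $\ell=1,\dots,b-1$ in turn, match the $2^{\ell-1}$ reduced words $u$ of length $\ell$ with the short right arcs of length $b-\ell$. Let $A$ send $u\omega$ to the first basis vector of the matched arc. The reduced words of length at most $b$ then enumerate the positions of the right arcs. Those of length less than $b$ enumerate the non-free columns.

The non-free rows are treated in the same way. The vectors $\pi C^i$ for $0\le i\le a$ run backward through the long left arc. For $\ell=0,\dots,a-1$ in turn, match the $2^\ell$ words $u$ of length $\ell$ in $C$ and $A$ with the short left arcs of length $a-\ell$. Let $\pi uA$ be the coordinate row vector at the last position of the matched arc.

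By property 1, both prescriptions put zero wherever a non-free row meets a non-free column, so they are consistent. Whatever the remaining entries of $A$ are, $F_b$ and $P_a$ have the required dimensions, and

$$\mathcal E=\operatorname{span}\{e_ze_y^\top:z\in Z,\ y\in Y\}.$$

There are $K-2^a+1$ free rows and $K-2^{b-1}$ free columns, more than $K$ in total. By the pigeonhole principle, every cyclic diagonal contains an unprescribed entry. Choose these entries so that $\operatorname{tr}(C^j(A-C))=0$ for all $j$. The system is now admissible, so $A-C=[\Lambda_0,C]$ for some $\Lambda_0$.

Let $\Lambda_1=\sum_{i\in[p,q]}e_{i+\delta}e_i^\top$. By property 2, the matrix

$$[\Lambda_1,C]=e_{p+\delta}e_{p-1}^\top-e_{q+\delta+1}e_q^\top$$

is supported on free rows and free columns. For every $\tau$, the choice $M_1=[\Lambda_0+\tau\Lambda_1,C]$ therefore gives an admissible system with the same $\mathcal E$, $U$, and $V$. By (1), as $\tau\to\infty$,

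$$D\Phi_{x^j}(\tau^{-1}E_0,E_1)\longrightarrow\operatorname{tr}\big(C^j(E_1-[\Lambda_1,E_0])\big).$$

Property 2 also gives $[\Lambda_1,e_ze_y^\top]=e_{z+\delta}e_y^\top$. The limiting map thus sends the standard basis of $\mathcal E^2$, up to sign, to the coordinate vectors indexed by $y-z$ and $y-z-\delta$. It is injective by property 3, so (C1) holds for large $\tau$.

Now let $r\ge2$. The limiting map has the same rank as the maps approaching it, so the annihilators of their images converge. By property 4, there are therefore polynomials $g_\tau\to x^{K-s}$ with $D\Phi_{g_\tau}|_{\mathcal E^2}=0$. The same property gives $e_z^\top\in U$ for $z\in Z$, and $e_{y+s}\in V$ for $y\in Y$. For $E\in\mathcal E$,

$$e_z^\top[C^{-s},E]e_{y+s}=E_{z+s,\,y+s}-E_{zy}=-E_{zy},$$

because $z+s\notin Z$. The injectivity required in (C2) holds for the limit $x^{K-s}$, and hence for $g_\tau$ when $\tau$ is large. □

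**Lemma 7.** For generic $M\in\Theta$, every $\tilde M\in\Theta$ with $\psi_L(\tilde M)=\psi_L(M)$ is a permutation of $M$.

*Proof.* By Lemmas 2 and 3, we may replace $\tilde M$ by a similar system $M+E$ with $E\in\mathcal E^2$. Then $\Phi(M+E)=0$, and we must show that $E=0$.

Suppose first that $r\le1$. Then $P_a$ or $F_b$ has codimension one, so every matrix in $\mathcal E$ has rank at most one. By the matrix determinant lemma,

$$\Psi(M)=\partial_\varepsilon\det(xI-M_0-\varepsilon M_1)\big|_{\varepsilon=0}=-\operatorname{tr}\big(\operatorname{adj}(xI-M_0)M_1\big)$$

is an affine function on $M+\mathcal E^2$. By the Cayley–Hamilton theorem, the coefficients of $-\Psi$ in $x$ are obtained from $\Phi$ by a unitriangular matrix whose entries are polynomial in $M_0$. Thus $\Psi$ vanishes at both $M$ and $M+E$, and $D\Psi$ and $D\Phi$ have the same kernel at $M$. It follows that $D\Phi(E)=0$, so (C1) gives $E=0$.

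Now suppose that $r\ge2$. Call a system *good* if it is admissible and satisfies the conclusions of Lemmas 2 and 6. Let $\mathcal X$ be the Zariski closure of $\psi_L(\Theta)$. At a good system, Lemma 3 and (C1) show that the kernel of $D\psi_L$ on $\ker D\Phi$ is the tangent space of the similarity class. Hence $D\psi_L(\ker D\Phi)$ has dimension $K^2$, and so does $\mathcal X$.

The points of $\Theta$ that are not good have an image of smaller dimension. For generic $M$, the point $\psi_L(M)$ is therefore smooth on $\mathcal X$, and all of its preimages in $\Theta$ are good. In particular $\tilde M$ is good, and

$$D\psi_L|_M(\ker D\Phi|_M)=D\psi_L|_{\tilde M}(\ker D\Phi|_{\tilde M}),\tag{2}$$

since both sides equal the tangent space of $\mathcal X$. The systems $M$ and $\tilde M$ have the same $\mathcal E$, $U$, and $V$. Let $g$ be given by (C2) at $\tilde M$.

Put $\mathcal W=\{W:WF_{b-1}=0,\ P_{a-1}W=0\}$. For $W\in\mathcal W^2$, the system $M+W$ has the same $F_b$ and $P_a$ as $M$. Lemma 3 gives $\psi_L(M+W)=\psi_L(\tilde M+W)$, so the derivatives of $\psi_L$ at $M$ and $\tilde M$ agree on $\mathcal W^2$.

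Suppose that $W\in\mathcal W^2$ and $D\Phi|_M(W)=0$. By (2) and Lemma 3, $W$ is the sum of a vector in $\ker D\Phi|_{\tilde M}$, a tangent to the similarity class of $\tilde M$, and an element of $\mathcal E^2$. The functional $D\Phi_g|_{\tilde M}$ vanishes on all three. By linear algebra, there is therefore a polynomial $f$ with

$$D\Phi_g|_{\tilde M}=D\Phi_f|_M\quad\text{on }\mathcal W^2 .$$

Let $N=g(\tilde M_0)-f(M_0)$. Evaluating at $W=(0,\zeta\xi)$ gives $\xi N\zeta=0$ whenever $\xi F_{b-1}=0$ and $P_{a-1}\zeta=0$. For $\xi\in U$ and $\zeta\in V$, this applies to both pairs $(\xi M_0,\zeta)$ and $(\xi,M_0\zeta)$. Hence $U[M_0,N]V=0$. But $M_0=\tilde M_0-E_0$, so

$$[M_0,N]=[M_0,g(\tilde M_0)]=[g(\tilde M_0),E_0].$$

Now (C2) gives $E_0=0$. Since $\Phi$ is linear in $M_1$, we obtain $D\Phi(0,E_1)=0$, and (C1) gives $E_1=0$. □

### Combining the Lemmas

*Proof of Theorem 2.* Once the chain is identified, the mean first vote $m_j=\rho_j(2\operatorname{tr}J-1)$ generically determines every $\rho_j$. Applying Lemma 4 to the first rule therefore gives $T^*\le2d+3$, and $T^*\le2d+2$ when $r=0$. Neither bound restricts the accuracies.

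Suppose that $n'\ge2$. The product of the first votes of rules $1$ and $2$ has mean $\rho_1\rho_2$. Multiplying by $m_1/m_2$ gives $\rho_1^2$, which determines $\rho_1$ because $\rho_1\ge0$. The distribution of the votes of rule $1$ is the image of the distribution of the change pattern under a tensor power of a known invertible matrix. Hence $\psi_{T-1}$ is determined. Lemma 7, or Example 1 when $K=2$, gives the remaining upper bounds.

For the lower bounds, it suffices to show that the map from parameters to vote distributions has a non-injective derivative at generic points. The constant rank theorem then places a generic parameter on a curve of equivalent parameters, which cannot all be permutations of it.

The chain affects the votes only through its change pattern. The chain has $K^2-1$ parameters, and the pattern has $2^{T-1}-1$ free probabilities. This excludes $T\le2d$, and it excludes $T=2d+1$ when $r\ge1$. If $r=0$, $n'=1$, and $T=2d+1$, then $(\pi,A,\alpha')$ has $K^2$ parameters, while the votes have only $K^2-1$ free probabilities. That case is excluded too.

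Finally, let $2r(r+1)>K$ and $T=2d+2$. Take $(a,b)=(d-1,d)$. At a generic point of $\Theta$, Lemma 2 gives $\dim\mathcal E=r(r+1)$. By Lemma 3, the rank of $D\psi_{2d+1}$ on the space of all systems is

$$2K^2-(K^2-K)-2r(r+1)<K^2=\dim\Theta .$$

Some nonzero tangent vector to $\Theta$ thus lies in the kernel. At a real point it can be chosen real. It preserves $\pi\mathbf 1$, which is a coordinate of $\psi_{2d+1}$, so it is tangent to the space of chains. This excludes $T=2d+2$. □
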